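\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCUP}{\mathcal{ALCF^P}}
\newcommand{\ALCP}{\mathcal{ALCFP}}
\newcommand{\DL}{\mathcal{ALCFIP}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}[1]{\exists\llbracket #1\rrbracket}
\newcommand{\Al}[1]{\forall\llbracket #1\rrbracket}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Sp}{\mathsf{Spine}}
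\newcommand{\Start}{\mathsf{Start}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\age}{\mathrm{age}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\md}{\mathit{mid}}
\newcommand{\all}{\mathit{all}}
\newcommand{\due}{\mathit{due}}
\newcommand{\EXPTIME}{\textsc{ExpTime}}

\begin{document}

\title{Integers Are Harder than Rationals for $\mathcal{ALCF}$\\ with Inverse Roles in Path Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Labai, Ortiz and \v{S}imkus showed that comparisons of integers along a role path can be added to $\mathcal{ALCF}$ with general TBoxes without leaving \EXPTIME. Their result and its successors suggest that a discrete order costs no more than a dense one. We show that this fails once paths may contain inverse roles. We consider comparisons between two values at a time, in the setting where role names, but not their inverses, can be functional. Concept satisfiability w.r.t.\ general TBoxes is then $\Sigma^1_1$-complete over $(\bZ,<)$ and $(\bN,<)$, already without constants and with paths of length three. Over $(\bQ,<)$ the same logic is decidable for paths of any length, although not in multiply recursive time. We also classify all linear orders: the logic is decidable exactly if the order is finite or contains a copy of $\bQ$.
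\end{abstract}

\section{Introduction}

Description logics (DLs) refer to numbers through concrete domains \cite{BH91}. In the presence of general TBoxes, the first general decidability results covered dense domains such as $(\bQ,<)$ \cite{LM07}, and the integers had to catch up. Carapelle and Turhan \cite{CT16} proved decidability for them. Labai, Ortiz and \v{S}imkus \cite{LOS20} then placed the logic $\ALCUP(\mathcal{Z}_c)$ in \EXPTIME. They also obtained decidability for $\ALCP(\mathcal{Z}_c)$, which compares the values at the ends of two arbitrary role paths, and they proposed $\mathcal{SHIQ}^{\mathcal P}(\mathcal Z)$ as a next target. In all this work the integers need harder proofs than the rationals, but the answers are the same.

This paper shows where that agreement ends. We add inverse roles to $\ALCP$, also inside paths, and call the resulting logic $\DL(L)$, where $L$ is a linear order. As in \cite{LOS20}, functionality is a property of role names only. For concept satisfiability w.r.t.\ general TBoxes we prove the following. Recall that an order is \emph{scattered} if it contains no copy of $\bQ$.
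\begin{center}
\begin{tabular}{ll}
\hline
Order $L$ & Satisfiability in $\DL(L)$\\
\hline
finite and non-empty & \EXPTIME-complete\\
infinite and scattered & undecidable\\
\quad in particular $\bZ$, $\bN$ & \quad $\Sigma^1_1$-complete\\
not scattered, e.g.\ $\bQ$, $\bR$ & decidable, not multiply recursive\\
\hline
\end{tabular}
\end{center}
We know of no earlier DL that can only compare values and is decidable over $\bQ$ but undecidable over $\bZ$. The lower bounds use atomic comparisons between the two ends of one path of length at most three. They therefore apply to both logics of \cite{LOS20} extended with inverse roles in paths, and to any $\mathcal{SHIQ}^{\mathcal P}(\mathcal Z)$ that admits such paths.

The source of the difficulty is that the predecessors of an element along a functional role can store an unbounded set of values. Such a set can be forced to be included in the set of a functional successor. This gives counters that may gain when followed forwards and lose when followed backwards. In a scattered order the sets can be forced to be finite, so that the errors eventually stop. Over $\bQ$ we show that every satisfiable input has a finite certificate, even though models may need infinite branching. The certificate uses two kinds of labeled orders. Maximal ones, obtained by compactness, serve as successors. Minimal ones, obtained from Higman's lemma, serve as predecessors. Two routine proofs are given in the appendix.

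\paragraph{Related work}
The constructors of $\ALCP$ are taken from Lutz \cite{Lutz01}. After \cite{LOS20}, Demri and Quaas \cite{DQ25} developed tree constraint automata over $\bZ$ with binary constants, and \EXPTIME\ bounds were proved for classes of $\omega$-admissible domains \cite{BDK24,BBDK25}. The closest DL results are those of Demri and Gu \cite{DG26}. They obtain \EXPTIME\ bounds for inverse roles and for functional role names over domains such as $\bQ$, and for nominals over $\bZ$. In their constraints an inverse role occurs only as a path of length one.

Inclusions between sets of data values are familiar from vertical XPath. Figueira and Segoufin used well-quasi-orders to show that this logic is decidable \cite{FS17}, and they showed that it is not primitive recursive \cite{FS09}. Their models are finite trees with a single parent function, and values are tested only for equality. Ours are infinite, have several functions, and carry ordered values. Undecidability caused by a discrete order is known for games on register automata \cite{EFK21}, where one player checks the moves of the other.

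We borrow several tools. Recovering an exact computation from a faulty one by a fixed budget and repeated restarts is due to Mayr \cite{Mayr03}. Faulty counters have also been used for modal logics with expanding or decreasing domains \cite{HK15}. Registers for suprema and infima appear in \cite{TZ22}, and recording the loops of two-way paths is standard for automata \cite{Vardi98}. Shuffles are a classical way to describe linear orders finitely \cite{LL66}. Searching for a finite certificate made of ideals is known from well-structured systems \cite{BFM17}.

\section{The $\DL(L)$ description logic}

Fix a non-empty linear order $L$, and countably infinite sets of concept names, role names and \emph{registers}. Infinitely many role names are \emph{functional}, and infinitely many are not.

\begin{definition}[Syntax]
A \emph{role} is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. A \emph{path} is a sequence $P=R_1\cdots R_n$ of roles with $n\ge0$. We write $\epsilon$ for the empty path and $P^-$ for $R_n^-\cdots R_1^-$. A \emph{term} $Px$ is a path followed by a register. Concepts are given by
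\[
C ::= A\mid \neg C\mid C\sqcap C\mid \exists R.C\mid \Ex{\pi\,\theta\,\pi'}\mid\Al{\pi\,\theta\,\pi'},
\]
where $A$ is a concept name, $R$ is a role, $\pi,\pi'$ are terms, and $\theta\in\{<,\le,=,\ne,\ge,>\}$. The last two forms are \emph{comparisons}. We use $\top,\sqcup$ and $\forall R.C$ as usual. A \emph{TBox} is a finite set of axioms $C\sqsubseteq D$.
\end{definition}

\begin{definition}[Semantics]
An interpretation $\cI=(\Delta^\cI,\cdot^\cI,\beta)$ is a DL interpretation in which functional role names denote partial functions, together with a value $\beta(u,x)\in L$ for each element $u$ and register $x$. Inverses denote converse relations and paths denote compositions. Let
\[
V_{Px}(u)=\{\beta(v,x)\mid (u,v)\in P^\cI\}.
\]
Then $u$ satisfies $\Ex{\pi\,\theta\,\pi'}$ if $d\,\theta\,d'$ for some $d\in V_\pi(u)$ and $d'\in V_{\pi'}(u)$. It satisfies $\Al{\pi\,\theta\,\pi'}$ if this holds for all such $d,d'$. \emph{Satisfiability} is the problem of deciding whether a given concept has an instance in some model of a given TBox.
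\end{definition}

Without inverses, these are the comparisons $\exists P_1x_1,P_2x_2.\theta$ and $\forall P_1x_1,P_2x_2.\theta$ of $\ALCP$. A comparison is \emph{simple} if it compares $x$ with $Py$, where $|P|\le 3$. Simple comparisons are also path constraints in the style of $\ALCUP$: there, $\Ex{x\,\theta\,Py}$ is written $\exists P.\llbracket S^0x\,\theta\,S^{|P|}y\rrbracket$.

\begin{example}
Let $a$ be functional. At an instance $u$ of $\exists a^-.\top\sqcap\forall a^-.\Ex{x<a\,a^-x}$, the set $V_{a^-x}(u)$ is non-empty and has no maximum. So the tree models of bounded degree used in \cite{CT16,LOS20} are not available. With the further conjunct $\Al{y\ge a^-x}$, the concept is satisfiable over $\bQ$ but not over $\bZ$.
\end{example}

An interpretation is a first-order structure with one sort for elements and one for values, and concepts and TBoxes translate into first-order logic. The L\"owenheim--Skolem theorem gives the first part of the next observation. The second part is immediate from the semantics.

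\begin{observation}\label{obs:count}
Every satisfiable input has a countable model. Applying a strictly increasing map to the values used in a model gives a model over the target order.
\end{observation}

\section{Lower bounds for scattered orders}

\subsection{Sets and counters}

Fix a register $x$. For a functional role name $a$, the \emph{$a$-tokens} of $u$ are its $a$-predecessors. Put
\[
T_a(u)=V_{a^-x}(u),\qquad \#_a(u)=|T_a(u)|\in\bN\cup\{\infty\}.
\]
For functional $f,a,b$, and two registers $y_a,y'_a$ reserved for $a$, define
\begin{align*}
\Sub(f,a,b)&=\forall a^-.\Ex{x=a\,f\,b^-x},\\
K(f,a,-1)&=\forall a^-.\big(\Ex{x=a\,y_a}\sqcup\Ex{x=a\,f\,a^-x}\big),\\
K(f,a,0)&=\Sub(f,a,a),\\
K(f,a,1)&=\Sub(f,a,a)\sqcap\Ex{y'_a=f\,a^-x}\sqcap\Al{y'_a\ne a^-x}.
\end{align*}
In an interpretation over $\bN$, we say that $u$ \emph{stores $m$ in $a$} if $T_a(u)=\{1,\dots,m\}$, $\beta(u,y_a)=m$ and $\beta(u,y'_a)=m+1$.

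\begin{lemma}\label{lem:gadget}
Let $(u,v)\in f^\cI$ and $k\in\{-1,0,1\}$.
\begin{enumerate}
\item $u$ satisfies $\Sub(f,a,b)$ iff $T_a(u)\subseteq T_b(v)$. It satisfies $K(f,a,-1)$ iff $T_a(u)\subseteq T_a(v)\cup\{\beta(u,y_a)\}$.
\item If $u$ satisfies $K(f,a,k)$, then $\#_a(u)+k\le\#_a(v)$.
\item The converse of item 2 holds if $u$ and $v$ both store numbers in $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The only $a$-successor of an $a$-token of $u$ is $u$, and the only $f$-successor of $u$ is $v$. This gives item 1. The concept $K(f,a,1)$ says that $T_a(u)\subseteq T_a(v)$ and $\beta(u,y'_a)\in T_a(v)\setminus T_a(u)$. Items 2 and 3 follow from these descriptions.
\end{proof}

In the models built below, tokens are fresh elements that belong to no concept name, and unspecified registers are $0$.

A \emph{counter machine} has finitely many states, a finite set $J$ of counters, and transitions $(q,Z,\delta,q')$ with $Z\subseteq J$ and $\delta\in\{-1,0,1\}^J$. Let $c,c'\in\bN^J$, where $c$ is zero on $Z$. The transition leads from $(q,c)$ to $(q',c')$ in an \emph{exact} step if $c'=c+\delta$, in a \emph{lossy} step if $c'\le c+\delta$, and in a \emph{gainy} step if $c'\ge c+\delta$. We treat counters as functional role names, take a concept name $A_q$ for each state, and write
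\[
K(f,\delta)=\bigsqcap_{a\in J}K(f,a,\delta(a)),\qquad \Zero(Z)=\bigsqcap_{a\in Z}\neg\exists a^-.\top .
\]

Let $M$ be a machine with distinguished states $q_0,q_1$. It is undecidable whether some exact run from $(q_0,\mathbf 0)$ reaches $q_1$ \cite{Minsky67}. It is $\Sigma^1_1$-hard to decide whether some exact run from $(q_0,\mathbf 0)$ enters $q_1$ infinitely often \cite{AH94}. We call such a run \emph{recurring}.

Following the idea of \cite{Mayr03}, we build two machines $M_1,M_2$ that simulate $M$ over and over. First add a counter $s$ that every transition of $M$ increments. Then give every counter $a$, including $s$, a partner $\bar a$ that always receives the opposite update. Both machines have a new state $\cl$ and the following transitions.
\begin{itemize}
\item \emph{Simulate}: the transitions of $M$, extended in this way.
\item \emph{Stop}: go to $\cl$ with no update. In $M_1$ this is allowed from $q_1$. In $M_2$ it is allowed from every state of $M$, provided $\bar s$ is zero.
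\item \emph{Clean}: stay in $\cl$, decrement some unbarred $a$ and increment $\bar a$.
\item \emph{Restart}: go from $\cl$ to $q_0$ with no update, provided all unbarred counters are zero.
\end{itemize}
For the rest of this section, $J$ is the set of counters of these machines.

\begin{lemma}\label{lem:stable}
Consider an infinite run of $M_1$ or $M_2$ that is lossy, or is gainy with bounded counters. It has an exact suffix. That suffix contains a restart, followed by an exact run of $M$ from $(q_0,\mathbf 0)$, followed by a stop. For $M_2$, the length of this run of $M$ is the value of $s+\bar s$ on the suffix.
\end{lemma}
\begin{proof}
The entries of every update sum to zero. So the sum of all counters is monotone along the run, and it changes at every inexact step. It is bounded, so only finitely many steps are inexact. In the exact suffix, simulating decreases $\bar s$ and cleaning decreases the sum of the unbarred counters. Neither can go on forever, so restarts and stops alternate infinitely often. The remaining claims follow from the zero tests.
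\end{proof}

\subsection{Undecidability for every infinite scattered order}

We let $M_1$ run backwards along a functional role $f$. For each state $q$ we take the axiom
\begin{equation}\label{ax:lossy}
A_q\sqsubseteq\bigsqcup_{(q,Z,\delta,q')}\Big(\Zero(Z)\sqcap\exists f^-.\big(A_{q'}\sqcap K(f,-\delta)\big)\Big).
\end{equation}
We must also make the initial sets finite. Bounding them is not enough, because intervals of a scattered order can be infinite. Instead, we keep bisecting an interval for as long as tokens are left, and allow one value per set to be dropped each time. With functional roles $g_0,g_1$, the axiom is
\begin{equation}\label{ax:fin}
\begin{split}
\Fin\sqcap\neg\Zero(J)\sqsubseteq{}&\Ex{\lo<\hi}\sqcap\bigsqcap_{i=0,1}\big(\exists g_i.\Fin\sqcap K(g_i,-\mathbf 1)\big)\\
&\sqcap\Ex{\lo=g_0\,\lo}\sqcap\Ex{\md=g_0\,\hi}\\
&\sqcap\Ex{\md=g_1\,\lo}\sqcap\Ex{\hi=g_1\,\hi}.
\end{split}
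\end{equation}

\begin{lemma}\label{lem:halt}
Let $\cT$ consist of \eqref{ax:lossy} and \eqref{ax:fin}, and let $C=\Fin\sqcap A_{q_0}$.
\begin{enumerate}
\item If $C$ is satisfiable w.r.t.\ $\cT$ over a scattered order, then $M$ reaches $q_1$.
\item If $M$ reaches $q_1$, then over every infinite order $C$ has an instance in a finite model of $\cT$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $u$ satisfy $C$, and suppose that $T_a(u)$ is infinite for some $a\in J$. By Lemma~\ref{lem:gadget} and induction, each path $P\in\{g_0,g_1\}^*$ leads from $u$ to an element $u_P$ of $\Fin$ with $T_a(u_P)$ infinite. Hence $\lo<\md<\hi$ at every $u_P$, and the two successors of $u_P$ carry the intervals $[\lo,\md]$ and $[\md,\hi]$. The values $\beta(u_P,\md)$ are then ordered like the dyadic rationals in $(0,1)$. This is impossible in a scattered order.

So all $\#_a(u)$ are finite. Axiom \eqref{ax:lossy} gives elements $u=u_0,u_1,\dots$ with $(u_{j+1},u_j)\in f^\cI$, and a matching sequence of transitions whose zero tests hold. If $\delta$ is the update chosen at $u_j$, then $\#_a(u_{j+1})-\delta(a)\le\#_a(u_j)$ for all $a$. This is an infinite lossy run of $M_1$. Since $M_1$ stops only in $q_1$, Lemma~\ref{lem:stable} shows that $M$ reaches $q_1$.

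2. Suppose $M$ reaches $q_1$ in $N$ steps. Consider the configuration of $M_1$ with state $q_0$, barred counters $N$ and unbarred counters $0$. It lies on a cycle of exact steps: simulate, stop, clean, restart. Take elements $u_0,\dots,u_{m-1}$ that store the configurations of this cycle and belong to the corresponding $A_q$. Let $f$ map $u_{j+1}$ to $u_j$, with indices modulo $m$.

Make $u_0$ the root of a full binary $g_0,g_1$-tree of depth $N$ whose nodes belong to $\Fin$. A node of depth $k$ stores $N-k$ in the barred counters and $0$ in the others. Set $\lo,\md,\hi$ by repeatedly halving $[0,2^N]$. The leaves satisfy $\Zero(J)$, so by Lemma~\ref{lem:gadget} this is a finite model over $\bN$. Its finitely many values embed into every infinite order.
\end{proof}

\begin{theorem}\label{th:scattered}
If $L$ is infinite and scattered, satisfiability in $\DL(L)$ is undecidable, even for simple comparisons.
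\end{theorem}
\begin{proof}
By Lemma~\ref{lem:halt}, $C$ is satisfiable w.r.t.\ $\cT$ over $L$ iff $M$ reaches $q_1$.
\end{proof}

\subsection{A tight bound for the integers}

Lemma~\ref{lem:stable} yields only finite exact runs of $M$. To obtain a recurring run, we let the model choose an infinite set of deadlines for visiting $q_1$. We then demand arbitrarily long finite runs that all meet these deadlines.

The model has an infinite spine along a functional role $g$, on which the budget $\bar s$ grows. From each element of the spine, $M_2$ runs forwards along $f$, with its counters confined to an interval $[\lo,\hi]$. Two further token roles hold the deadlines: $\all$ keeps all of them, and $\due$ keeps those still pending. The register $t$ is a clock. For all states $q$ of $M_2$, the axioms are
\begin{align}
\Start\sqsubseteq{}&\Sp\sqcap\exists\all^-.\top\sqcap\forall\all^-.\Ex{x<\all\;\all^-x},\label{b1}\\
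\Sp\sqsubseteq{}&A_\cl\sqcap\exists g.\Sp\sqcap K(g,\bar s,1)\sqcap\Sub(g,\all,\all)\sqcap\Ex{\lo=g\,\lo},\label{b2}\\
A_q\sqsubseteq{}&\Ex{\lo=f\,\lo}\sqcap\Ex{\hi=f\,\hi}\notag\\
&\sqcap\bigsqcap_{a\in J}\big(\Al{\lo\le a^-x}\sqcap\Al{\hi\ge a^-x}\big),\label{b3}\\
A_q\sqsubseteq{}&\Sub(f,\all,\all)\sqcap\Ex{\lo\le t}\sqcap\Al{t\le\due^-x},\label{b4}\\
A_q\sqsubseteq{}&\bigsqcup_{e=(q,Z,\delta,q')}\big(\Zero(Z)\sqcap K(f,\delta)\sqcap\exists f.A_{q'}\sqcap H_e\big),\label{b5}
\end{align}
where
\[
H_e=\begin{cases}
\Sub(f,\all,\due)&\text{if $e$ is the restart,}\\
\Ex{t<f\,t}\sqcap K(f,\due,-1)&\text{if $e$ simulates and enters $q_1$,}\\
\Ex{t<f\,t}\sqcap K(f,\due,0)&\text{if $e$ simulates and enters another state,}\\
\top&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:rec}
If $\Start$ is satisfiable w.r.t.\ \eqref{b1}--\eqref{b5} over $\bZ$, then $M$ has a recurring run. If $M$ has a recurring run, then $\Start$ is satisfiable w.r.t.\ \eqref{b1}--\eqref{b5} over $\bN$.
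\end{lemma}
\begin{proof}
Let $u_0$ satisfy $\Start$, and let $u_{k+1}$ be the $g$-successor of $u_k$. By \eqref{b1}, the set $D=T_\all(u_0)$ is infinite. Put $n_0=\beta(u_0,\lo)$ and
\[
\gamma(j)=|\{n\in D\mid n<n_0+j\}|\in\bN\cup\{\infty\}.
\]
Since $D\subseteq\bZ$, we have $\gamma(j)\to\infty$.

Fix $k$. By \eqref{b2}, $\#_{\bar s}(u_k)\ge k$. By \eqref{b3} and \eqref{b5}, the $f$-chain from $u_k$ carries an infinite gainy run of $M_2$ with bounded counters. Along this chain $s+\bar s$ never decreases, $\lo$ equals $n_0$, and $T_\all$ contains $D$. By Lemma~\ref{lem:stable}, the chain has consecutive elements $v_0,\dots,v_k$ that follow a restart and carry $k$ exact steps of $M$ from $(q_0,\mathbf 0)$.

The restart gives $D\subseteq T_\due(v_0)$. The clock satisfies $\beta(v_j,t)\ge n_0+j$, so by \eqref{b4} no number below $n_0+j$ is left in $T_\due(v_j)$. A simulating step removes at most one value from $T_\due$, and it removes none unless it enters $q_1$. So this run of $M$ has the following property:
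\begin{quote}
for each $j$ up to its length, at least $\gamma(j)$ of its first $j$ steps enter $q_1$.
\end{quote}
The finite exact runs from $(q_0,\mathbf 0)$ with this property form a finitely branching tree. The tree is infinite, since $k$ was arbitrary and $\gamma$ does not depend on $k$. By K\"onig's lemma it has an infinite branch, which is a recurring run.

Conversely, take a recurring run, and let $D$ be the set of all $j\ge1$ such that its $j$-th step enters $q_1$. Take a $g$-chain $u_0,u_1,\dots$ in $\Sp$, with $u_0$ in $\Start$. Let $u_k$ have state $\cl$ and store $k$ in the barred counters and $0$ in the others. From $u_k$, an infinite $f$-chain stores the exact run of $M_2$ that repeats the following forever: restart, simulate the first $k$ steps of the recurring run, stop, clean.

All elements of this chain have $\lo=0$, $\hi=k$ and $T_\all=D$. Those in state $\cl$ have $t=0$ and $T_\due=\emptyset$. An element reached by a restart and $j$ simulating steps has
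\[
t=j,\qquad T_\due=\{n\in D\mid n>j\},\qquad y_\due=j+1.
\]
All counters stay within $[0,k]$. Step $j+1$ changes $T_\due$ only if it enters $q_1$, and then it removes just $j+1$. So all axioms hold by Lemma~\ref{lem:gadget}.
\end{proof}

\begin{theorem}\label{th:Z}
Satisfiability in $\DL(\bZ)$ and in $\DL(\bN)$ is $\Sigma^1_1$-complete. Hardness holds already for simple comparisons.
\end{theorem}
\begin{proof}
A model over $\bN$ is a model over $\bZ$, so Lemma~\ref{lem:rec} gives hardness for both. The existence of a countable model is a $\Sigma^1_1$ statement, so membership follows from Observation~\ref{obs:count}.
\end{proof}

\section{Decidability over the rationals}

Over $\bQ$, unsatisfiability will be semi-decidable by first-order proof search. The work lies in finding finite certificates for satisfiability. We describe each element by a labeled linear order, and then show that finitely many orders of a simple shape suffice.

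\subsection{Normal form}

A term is \emph{short} if it is $x$ or $fx$ with $f$ a functional role name. A concept is \emph{local} if it is a Boolean combination of concept names $A$, concepts $\exists f.\top$ and $\exists f.A$ with $f$ functional, and comparisons between short terms.

\begin{definition}[Normal form]
A TBox is in \emph{normal form} if all its role names are functional and each axiom has one of the forms
\[
\text{(N1) } C\sqsubseteq D,\qquad \text{(N2) } A\sqsubseteq\Ex{x=\pi},\qquad\text{(N3) }\top\sqsubseteq\Al{x\ne\pi},
\]
where $C,D$ are local, $A$ is a concept name, $x$ is a register and $\pi$ is any term.
\end{definition}

\begin{lemma}\label{lem:nf}
From a concept and a TBox one can compute a concept name $A_0$ and a TBox $\cT$ in normal form that are equisatisfiable with them over $\bQ$.
\end{lemma}

The proof is in Appendix~\ref{app:nf}. We fix such $A_0$ and $\cT$, assume that $\cT$ mentions $A_0$, and use only symbols of $\cT$ from now on.

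\subsection{States and links}

Let $n\ge1$ bound the length of the paths in $\cT$. Let $W$ be the set of all paths of length at most $n$, and $\Pi$ the set of all terms $Px$ with $P\in W$. The conditions below are imposed only when the paths and terms they mention lie in $W$ and $\Pi$.

A \emph{type} is a set consisting of paths from $W$ and concepts of the forms $A$, $\exists f.\top$ and $\exists f.A$. A \emph{word} $w=(D,\lambda)$ is a countable linear order $D$, possibly finite or empty, with a labeling $\lambda\colon D\to\Gamma$, where $\Gamma=2^\Pi$. An element $u$ of an interpretation over $\bQ$ determines a type and a word:
\begin{itemize}
\item $\tau_u$ contains the concepts of the above forms that $u$ satisfies, and the paths $P\in W$ with $(u,u)\in P^\cI$;
\item $w_u=(\bQ,\lambda_u)$, where $\lambda_u(d)=\{\pi\in\Pi\mid d\in V_\pi(u)\}$.
\end{itemize}

\begin{definition}[State]
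A \emph{state} is a pair of a type $\tau$ and a word $(D,\lambda)$ such that:
\begin{itemize}
\item[(S1)] Each register $x$ is in the label of exactly one point. If $\exists f.\top\in\tau$, the same holds for each term $fx$. Otherwise no label contains a term whose first role is $f$, and $\tau$ contains no $\exists f.A$.
\item[(S2)] The axioms (N1) are true when $A$, $\exists f.\top$ and $\exists f.A$ are evaluated by membership in $\tau$, and each short term $\pi$ denotes $\{d\mid\pi\in\lambda(d)\}$.
\item[(S3)] Let $x\in\lambda(d)$. For each axiom $A\sqsubseteq\Ex{x=\pi}$ of form (N2) with $A\in\tau$, we have $\pi\in\lambda(d)$. For each axiom $\top\sqsubseteq\Al{x\ne\pi}$ of form (N3), we have $\pi\notin\lambda(d)$.
\item[(S4)] $\epsilon\in\tau$. If $P,P'\in\tau$, then $PP'\in\tau$. If $P\in\tau$ and $\pi\in\lambda(d)$, then $P\pi\in\lambda(d)$.
\end{itemize}
\end{definition}

\begin{definition}[Link]
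An \emph{$f$-link} from a state $(\tau,(D,\lambda))$ to a state $(\tau',(D',\lambda'))$ is a strictly increasing map $h\colon D\to D'$ such that:
\begin{itemize}
\item[(L1)] $\exists f.\top\in\tau$, and $\exists f.A\in\tau$ iff $A\in\tau'$.
\item[(L2)] $P\in\tau'$ implies $fPf^-\in\tau$, and $P\in\tau$ implies $f^-Pf\in\tau'$.
\item[(L3)] For all $d\in D$: $f\pi\in\lambda(d)$ iff $\pi\in\lambda'(h(d))$, and $\pi\in\lambda(d)$ implies $f^-\pi\in\lambda'(h(d))$.
\end{itemize}
\end{definition}

In a model of $\cT$ over $\bQ$, each $S_u=(\tau_u,w_u)$ is a state. If $(u,v)\in f^\cI$, then the identity on $\bQ$ is an $f$-link from $S_u$ to $S_v$. General links need not be surjective, and our argument depends on this.

\begin{definition}[Closed family]
A set $\cF$ of states is \emph{closed} if $A_0$ belongs to the type of some member, and every $S=(\tau,(D,\lambda))$ in $\cF$ satisfies:
\begin{itemize}
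\item[(F)] If $\exists f.\top\in\tau$, there is an $f$-link from $S$ to a member of $\cF$.
\item[(B)] If $f^-\pi\in\lambda(d)$, there is an $f$-link from a member of $\cF$ to $S$ that maps some point with $\pi$ in its label to $d$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sound}
If there is a closed family, then $A_0$ is satisfiable w.r.t.\ $\cT$ over $\bQ$.
\end{lemma}

The proof, in Appendix~\ref{app:sound}, unfolds the family into a tree and amalgamates the orders along the links.

\subsection{Block words}

For $E\subseteq\Gamma\times\Gamma$, an \emph{$E$-embedding} of $(D,\lambda)$ into $(D',\lambda')$ is a strictly increasing map $h$ with $(\lambda(d),\lambda'(h(d)))\in E$ for all $d$. It is an \emph{embedding} if $E$ is equality. Let $E_f$ be the set of pairs of labels allowed by (L3). Then an $f$-link is just an $E_f$-embedding between states whose types satisfy (L1) and (L2).

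On $\Gamma^*$, embeddability is the subword order. An \emph{ideal} is a non-empty, downward closed subset of $\Gamma^*$ in which any two words have a common upper bound. The set $\age(w)$ of finite words that embed into a word $w$ is an ideal. We use the following standard facts; see \cite{GHKKS20}.
\begin{itemize}
\item[(I1)] Every downward closed subset of $\Gamma^*$ is a finite union of ideals. An ideal contained in a finite union of ideals is contained in one of them.
\item[(I2)] Every ideal is a finite product of factors $\{a,\epsilon\}$ with $a\in\Gamma$ and $B^*$ with $\emptyset\ne B\subseteq\Gamma$.
\item[(I3)] The ideals are well-quasi-ordered by inclusion.
\end{itemize}
Fact (I3) follows by applying Higman's lemma \cite{Higman52} to the sequences of factors in (I2).

For $\emptyset\ne B\subseteq\Gamma$, the \emph{shuffle} $B^\eta$ is $\bQ$ labeled with letters of $B$ so that each letter occurs densely. The usual back-and-forth argument shows that it is unique up to isomorphism, that every word over $B$ embeds into it, and that any point can be moved by an automorphism to any other point with the same label.

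A \emph{block word} is a finite concatenation of \emph{blocks}, each a single letter or a shuffle. By (I2), every ideal is the age of a block word. Each side of a point of $B^\eta$ is again a copy of $B^\eta$. So the parts of a block word to the left and right of a point are block words.

\begin{lemma}\label{lem:emb}
Let $w$ be a word and $\rho$ a block word. If every member of $\age(w)$ has an $E$-embedding into $\rho$, then so does $w$.
\end{lemma}
\begin{proof}
A \emph{placement} of a set of points of $w$ assigns to each point $d$ a pair $(j,b)$, where $b$ is a letter of the $j$-th block of $\rho$ and $(\lambda(d),b)\in E$. We require that $j$ is non-decreasing in $d$ and that no single-letter block is used twice. By assumption, every finite set has a placement. Each point has finitely many choices, and each requirement concerns at most two points. So by K\"onig's lemma all of $w$ has a placement. The points placed in a block $B^\eta$, relabeled with their letters $b$, form a word over $B$, which embeds into that block. Together with the points placed in single-letter blocks, these embeddings form an $E$-embedding of $w$.
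\end{proof}

Replacing a word by a block word may create new points, and these need witnesses for (B). The next lemma lets them inherit the witnesses of old points.

\begin{lemma}\label{lem:hull}
For every word $w$ there is a block word $\widehat w$ with the same age such that each point of $\widehat w$ is in the image of some embedding of $w$ into $\widehat w$.
\end{lemma}
\begin{proof}
Among the block words with age $\age(w)$, let $\widehat w$ have the fewest pairs $(j,b)$ such that $b$ is a letter of the $j$-th block. Lemma~\ref{lem:emb} gives an embedding $g$ of $w$ into $\widehat w$.

Let $p$ be a point of block $j$ with label $b$. Suppose that the image of $g$ contains no $b$-labeled point of block $j$. Deleting all these points leaves a block word with fewer pairs. It contains a copy of $w$ and is contained in $\widehat w$, so it has the same age. This contradicts minimality. Hence the image contains such a point, and an automorphism of the block moves it to $p$.
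\end{proof}

\subsection{Deciding satisfiability}

We first arrange that a model contains elements with maximal ages. This step uses compactness, which is not available over $\bZ$.

\begin{lemma}\label{lem:max}
If $A_0$ is satisfiable w.r.t.\ $\cT$ over $\bQ$, this is witnessed by a model with a finite set $U$ of elements such that, for every element $v$, some $u\in U$ has $\tau_u=\tau_v$ and $\age(w_v)\subseteq\age(w_u)$.
\end{lemma}
\begin{proof}
Take a countable model, viewed as a two-sorted structure. For a type $\tau$ and $\sigma\in\Gamma^*$, a first-order formula $\varphi_{\tau,\sigma}(v)$ expresses that $\tau_v=\tau$ and $\sigma\in\age(w_v)$. Let $G_\tau$ be the set of those $\sigma$ for which $\exists v\,\varphi_{\tau,\sigma}(v)$ holds. It is downward closed, so by (I1) it is a finite union of ideals $I_{\tau,i}$.

Finitely many words of an ideal have an upper bound in it. So each set $\{\varphi_{\tau,\sigma}(v)\mid\sigma\in I_{\tau,i}\}$ is finitely satisfiable in the model. By compactness, some countable elementary extension has elements $u_{\tau,i}$ realizing these finitely many sets. Its value sort is a countable dense order without endpoints, which we identify with $\bQ$. The extension is a model of $\cT$ with an instance of $A_0$, and it has the same sets $G_\tau$.

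If an element $v$ of the extension has type $\tau$, then the ideal $\age(w_v)$ is contained in $G_\tau$. By (I1) it is contained in some $I_{\tau,i}$, and hence in $\age(w_{u_{\tau,i}})$. Let $U$ consist of the $u_{\tau,i}$.
\end{proof}

The following lemma is the core of the decidability proof.

\begin{lemma}\label{lem:finite}
If $A_0$ is satisfiable w.r.t.\ $\cT$ over $\bQ$, there is a finite closed family all of whose words are block words.
\end{lemma}
\begin{proof}
Take a model and a set $U$ as in Lemma~\ref{lem:max}. For an element $u$ and $d\in\bQ$, let $w_u^{<d}$ and $w_u^{>d}$ be the parts of $w_u$ to the left and right of $d$. Write $(u',d')\preceq(u,d)$ if
\begin{gather*}
\tau_{u'}=\tau_u,\qquad\lambda_{u'}(d')=\lambda_u(d),\\
\age(w_{u'}^{<d'})\subseteq\age(w_u^{<d}),\qquad\age(w_{u'}^{>d'})\subseteq\age(w_u^{>d}).
\end{gather*}
There are finitely many types and labels, so by (I3) this is a well-quasi-order. Hence there is a finite set $X$ of pairs such that every pair is above a member of $X$. Add to $X$ the pairs $(u,0)$ with $u\in U$. For $(u,d)\in X$, define
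\[
\rho_{u,d}=\widehat{w_u^{<d}}\cdot\lambda_u(d)\cdot\widehat{w_u^{>d}},\qquad S_{u,d}=(\tau_u,\rho_{u,d}).
\]
We call the displayed middle point the \emph{center}. By Lemma~\ref{lem:hull}, $\rho_{u,d}$ has the same age as $w_u$, and each of its points is in the image of an embedding of $w_u$. Conditions (S1)--(S4) depend only on the type and on the subwords of length at most two, so $S_{u,d}$ is a state.

We claim that $\cF=\{S_{u,d}\mid(u,d)\in X\}$ is closed. Every type realized in the model occurs in $\cF$, including one that contains $A_0$. Fix $(u,d)\in X$.

\emph{Condition (F).} Let $\exists f.\top\in\tau_u$, and let $v$ be the $f$-successor of $u$. Choose $v'\in U$ with $\tau_{v'}=\tau_v$ and $\age(w_v)\subseteq\age(w_{v'})=\age(\rho_{v',0})$. A finite subword of $\rho_{u,d}$ embeds into $w_u$, and the identity is an $E_f$-embedding of $w_u$ into $w_v$. So every finite subword of $\rho_{u,d}$ has an $E_f$-embedding into $\rho_{v',0}$. By Lemma~\ref{lem:emb}, $\rho_{u,d}$ has one too. The types $\tau_u,\tau_{v'}$ satisfy (L1) and (L2), so this is an $f$-link from $S_{u,d}$ to $S_{v',0}$.

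\emph{Condition (B).} Let $p$ be a point of $\rho_{u,d}$ with $f^-\pi$ in its label. Choose an embedding $g$ of $w_u$ into $\rho_{u,d}$ and $e\in\bQ$ with $g(e)=p$. Then $e\in V_{f^-\pi}(u)$, so $u$ has an $f$-predecessor $v$ with $\pi\in\lambda_v(e)$. The identity is an $E_f$-embedding of $w_v$ into $w_u$. Hence $g$ is also an $E_f$-embedding of $w_v$ into $\rho_{u,d}$, and it maps $e$ to $p$.

Choose $(v',e')\in X$ with $(v',e')\preceq(v,e)$. Every finite subword of $\rho_{v',e'}$ to the left of the center embeds into $w_v^{<e}$. Through $g$, it has an $E_f$-embedding into the part of $\rho_{u,d}$ to the left of $p$. That part is a block word, so by Lemma~\ref{lem:emb} the whole left part of $\rho_{v',e'}$ has an $E_f$-embedding into it. The same holds on the right. Finally, the center has label $\lambda_v(e)$, which contains $\pi$ and is $E_f$-related to the label of $p$, and we map it to $p$. Since $\tau_{v'}=\tau_v$, the combined map is an $f$-link from $S_{v',e'}$ to $S_{u,d}$, as required.
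\end{proof}

\begin{lemma}\label{lem:check}
It is decidable whether a finite set of pairs, each consisting of a type and a block word, is a closed family.
\end{lemma}
\begin{proof}
A block word is given by its list of blocks, from which a regular expression for its age can be read off. So (S1)--(S4) can be checked. By Lemma~\ref{lem:emb}, a block word $\rho$ has an $E$-embedding into a block word $\rho'$ iff every word in $\age(\rho)$ is $E$-related, letter by letter, to a word in $\age(\rho')$. This is an inclusion of regular languages, so (F) can be checked.

A point splits a block word into a left block word, a letter and a right block word. Up to isomorphism, this triple is determined by the block and the label of the point, and it is computable from them. An $E$-embedding that maps one given point to another exists iff their labels are $E$-related and there are $E$-embeddings between the left parts and between the right parts. So (B) reduces to finitely many checks of the previous kind.
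\end{proof}

\begin{theorem}\label{th:Q}
Satisfiability in $\DL(\bQ)$ is decidable.
\end{theorem}
\begin{proof}
Normalize the input by Lemma~\ref{lem:nf} and run two searches in parallel. The first looks for a finite closed family of states with block words. By Lemmas~\ref{lem:sound}, \ref{lem:finite} and~\ref{lem:check}, it succeeds iff the input is satisfiable. The second looks for a first-order refutation of the input together with the axioms of dense linear orders without endpoints. Every countable such order is isomorphic to $\bQ$. So by the completeness and L\"owenheim--Skolem theorems, the second search succeeds iff the input is unsatisfiable.
\end{proof}

\subsection{A lower bound over the rationals}

A \emph{lossy channel system} has finitely many states and FIFO channels. We take the channel alphabets to be disjoint, and write $a\sim b$ if the letters $a,b$ belong to the same channel. A transition $(q,!a,q')$ appends $a$ to its channel, and $(q,?a,q')$ removes $a$ from the front. Messages may be lost before and after every step. Chambart and Schnoebelen \cite{CS08} proved that deciding whether there is an infinite run from a given configuration is not multiply recursive. By writing the initial contents first, we may assume that the system starts in a state $q_0$ with empty channels.

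\begin{theorem}\label{th:lcs}
Satisfiability in $\DL(\bQ)$ is not multiply recursive, and in particular not primitive recursive, even for simple comparisons.
\end{theorem}
\begin{proof}
Treat the letters as token roles. For each state $q$, take the axiom
\[
A_q\sqsubseteq\bigsqcup_{(q,\mathit{op},q')}\exists f^-.(A_{q'}\sqcap C_{\mathit{op}}),
\]
where
\begin{align*}
C_{!a}&=K(f,a,-1)\sqcap\bigsqcap_{b\ne a}K(f,b,0)\sqcap\bigsqcap_b\Al{y_a>f\,b^-x},\\
C_{?a}&=\bigsqcap_bK(f,b,0)\sqcap\Ex{y_a=f\,a^-x}\sqcap\bigsqcap_{b\sim a}\Al{y_a<b^-x}.
\end{align*}
We show that $A_{q_0}\sqcap\bigsqcap_b\neg\exists b^-.\top$ is satisfiable iff the system has an infinite run.

An instance $u_0$ starts an infinite chain with $(u_{j+1},u_j)\in f^\cI$. By induction on $j$, the sets $T_b(u_j)$ are finite and pairwise disjoint. So the values that belong to one channel, read in increasing order, spell a finite word. Let $\sigma$ and $\sigma'$ be the words of a channel at $u_j$ and $u_{j+1}$. If the step writes $a$ to this channel, $\sigma'$ is a subword of $\sigma a$. If it reads $a$ from this channel, $a\sigma'$ is a subword of $\sigma$. Otherwise $\sigma'$ is a subword of $\sigma$. Thus the chain describes an infinite run.

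Conversely, take an infinite run, and number each message by the step at which it is written. Let $u_j$ have the state reached after step $j$, and let $T_b(u_j)$ hold the numbers of the $b$-messages present at that time. If step $j$ writes or reads $a$, let $\beta(u_j,y_a)$ be the number of that message. With $f$ mapping $u_{j+1}$ to $u_j$, this is a model.
\end{proof}

\section{Beyond $\DL(\bZ)$ and $\DL(\bQ)$}

\paragraph{Arbitrary linear orders}
The results above determine decidability for every order.

\begin{theorem}
Let $L$ be a non-empty linear order. Satisfiability in $\DL(L)$ is \EXPTIME-complete if $L$ is finite, and undecidable if $L$ is infinite and scattered. If $L$ is not scattered, it is decidable but not multiply recursive.
\end{theorem}
\begin{proof}
For finite $L$, represent each register $x$ by concept names $X_{x,d}$, for $d\in L$, that partition the domain. Then $\Ex{Px\,\theta\,P'y}$ is the disjunction of the concepts $\exists P.X_{x,d}\sqcap\exists P'.X_{y,d'}$ with $d\,\theta\,d'$, where $\exists P$ abbreviates nested restrictions. Universal comparisons are dual. This is a polynomial reduction to $\mathcal{ALCQI}$, which is in \EXPTIME\ \cite{Tobies01}. Hardness holds already for $\ALC$ \cite{Schild91}. The second case is Theorem~\ref{th:scattered}. In the third case, $\bQ$ embeds into $L$ and every countable suborder of $L$ embeds into $\bQ$. By Observation~\ref{obs:count} the same inputs are satisfiable over both orders, and Theorems~\ref{th:Q} and~\ref{th:lcs} apply.
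\end{proof}

\paragraph{Constants and the predicates $\mathsf{int}$ and $\mathsf{nat}$}
Theorem~\ref{th:Q} extends to comparisons with rational constants. Replace each constant $c$ by a fresh register $z_c$. Add $\top\sqsubseteq\Ex{z_c<z_{c'}}$ for $c<c'$, and $\top\sqsubseteq\Al{z_c=r\,z_c}$ for every role name $r$ of the input. These registers are constant on a connected component of a model, and an automorphism of $\bQ$ gives them the intended values. In contrast, adding the predicate $\mathsf{int}$ or $\mathsf{nat}$ of \cite{LOS20} to $\bQ$ or $\bR$ makes the problem $\Sigma^1_1$-hard: assert the predicate of every register and apply Theorem~\ref{th:Z}.

\paragraph{Finite models}
The values used in a finite model form a scattered order. So Lemma~\ref{lem:halt} also shows that satisfiability in finite models is undecidable over every infinite order, including $\bQ$.

\paragraph{Functional inverses and Boolean constraints}
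Our logic has two restrictions: inverses are not functional, and a constraint compares only two values. Theorem~\ref{th:Q} needs both.

\begin{proposition}
Over every infinite order, satisfiability becomes undecidable if $\DL$ is extended with (i) role names whose inverse is also functional, or (ii) the Boolean path constraints of $\ALCUP$, with inverse roles allowed in their paths.
\end{proposition}
\begin{proof}
Both reductions use only $=$ and $\ne$, so a model over $\bN$ transfers to every infinite order.

(i) If $f$ and $f^-$ are functional, Lemma~\ref{lem:gadget} applies to both. For a machine with counters $J$, the axioms
\[
A_q\sqsubseteq\bigsqcup_{(q,Z,\delta,q')}\Big(\Zero(Z)\sqcap K(f,\delta)\sqcap\exists f.\big(A_{q'}\sqcap K(f^-,-\delta)\big)\Big)
\]
then describe exact steps. So $A_{q_0}\sqcap\Zero(J)$ is satisfiable iff the machine has an infinite exact run from $(q_0,\mathbf 0)$, which is undecidable \cite{Minsky67}.

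(ii) Let $a$ be functional. A Boolean constraint on the path $aa^-$, placed under $\forall a^-$, can relate the registers of each $a$-token of an element to those of some, or of all, $a$-tokens of that element. Give the tokens registers $x,x',y,y'$, and encode a tile by equalities among further registers. Call a token a \emph{right neighbor} of another if its $(x,y)$ equals the other's $(x',y)$, and an \emph{upper neighbor} if its $(x,y)$ equals the other's $(x,y')$. Require that a token exists, that each token has one tile and neighbors of both kinds, and that the tiles of neighbors match. Require also that tokens with equal $x$ have equal $x'$, and likewise for $y$.

A tiling of $\bN^2$ gives a model. Conversely, in a model $x\mapsto x'$ and $y\mapsto y'$ are functions. Iterating them from one token gives sequences $(x_i)$ and $(y_j)$ such that each pair $(x_i,y_j)$ is carried by a token. Choosing one token per pair gives a tiling. The tiling problem is undecidable \cite{Berger66}.
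\end{proof}

\section{Conclusions}

The decidability results of \cite{LOS20} do not survive inverse roles in paths. For binary comparisons and functional role names, the cause is the order itself: the logic is decidable over an infinite order exactly if that order contains $\bQ$. Over the integers it is $\Sigma^1_1$-complete, so it has no sound and complete effective proof system. Our procedure for $\bQ$ gives no complexity bound, and we leave open whether the lower bound from lossy channel systems is tight. We also leave open the case of paths of length two over $\bZ$.

\appendix

\section{Proof of Lemma~\ref{lem:nf}}\label{app:nf}

Add $A_0\sqsubseteq C_0$, where $C_0$ is the input concept and $A_0$ is fresh.

\paragraph{Part I: functional roles}
For each non-functional role name $r$, take fresh functional names $r_1,r_2$. Replace $r$ by the path $r_1^-r_2$ and $r^-$ by $r_2^-r_1$, reading a restriction over a path as nested restrictions. Take a fresh concept name $O$ and conjoin it to the left side of every axiom. Add $A_0\sqsubseteq O$. For each original role name, functional or not, with translation $P$, add $O\sqsubseteq\forall P.O\sqcap\forall P^-.O$.

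Given a model of the old TBox, let $O$ be its domain, and add one element for each $r$-edge, with $r_1$ and $r_2$ leading to its source and target. Given a model of the new TBox, define $r$ by $r_1^-r_2$ and restrict the domain to $O$. In both directions, each concept agrees with its translation on $O$.

\paragraph{Part II: flattening}
Pass to negation normal form and name all subconcepts. The axioms that are not yet of form (N1) are then $A\sqsubseteq\forall f^-.B$, $A\sqsubseteq\exists f^-.B$, and $A\sqsubseteq C$ with $C$ a comparison, where $A,B$ are concept names. The first is equivalent to the local axiom $\exists f.A\sqsubseteq B$. Every universal comparison is a conjunction of universal comparisons with $\le$ and $\ne$, possibly with the sides exchanged, so we assume that only these occur.

\paragraph{Part III: the remaining axioms}
For each concept name $A$, take a fresh functional role $e_A$ and add $A\sqsubseteq\exists e_A.\top$ and $\exists e_A.\top\sqsubseteq A$. The intended meaning of $e_A$ is the identity on $A$. In each replacement below, the new axioms imply the old one. Conversely, a model of the old axioms satisfies the new ones when the fresh symbols have their intended meanings.
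\begin{itemize}
\item Replace $A\sqsubseteq\exists f^-.B$ by $A\sqsubseteq\Ex{z=f^-e_B\,z}$. The fresh register $z$ is intended to be constant.

\item Replace $A\sqsubseteq\Ex{\pi\,\theta\,\pi'}$ by $A\sqsubseteq\Ex{z=\pi}$, $A\sqsubseteq\Ex{z'=\pi'}$ and $A\sqsubseteq\Ex{z\,\theta\,z'}$. The fresh registers $z,z'$ are intended to hold two witnesses.

\item Replace $A\sqsubseteq\Al{Px\ne P'y}$ by $\top\sqsubseteq\Al{x\ne P^-e_A\,e_A^-\,P'y}$. This implies the old axiom because $e_Ae_A^-$ connects every instance of $A$ to itself.

\item Replace $A\sqsubseteq\Al{\pi\le\pi'}$ by $A\sqsubseteq\Ex{\overline z_\pi\le\underline z_{\pi'}}$. Here we take fresh registers $\overline z_\sigma,\underline z_\sigma$ for all terms $\sigma$ that are suffixes of $\pi$ or $\pi'$. For suffixes of the forms $x$, $f\sigma$ and $f^-\sigma$, respectively, add the local axioms
\begin{align*}
\top&\sqsubseteq\Al{x\le\overline z_x}\sqcap\Al{x\ge\underline z_x},\\
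\top&\sqsubseteq\Al{f\,\overline z_\sigma\le\overline z_{f\sigma}}\sqcap\Al{f\,\underline z_\sigma\ge\underline z_{f\sigma}},\\
\top&\sqsubseteq\Al{\overline z_\sigma\le f\,\overline z_{f^-\sigma}}\sqcap\Al{\underline z_\sigma\ge f\,\underline z_{f^-\sigma}}.
\end{align*}
By induction on $\sigma$, they make $\beta(u,\overline z_\sigma)$ an upper bound and $\beta(u,\underline z_\sigma)$ a lower bound of $V_\sigma(u)$. So the old axiom follows. The intended values are the supremum and infimum of $V_\sigma(u)$ in $\bR\cup\{\pm\infty\}$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.
\end{itemize}
The intended values in the last item need not be rational. But we may start from a countable model, so only countably many values are used. They embed into $\bQ$, and Observation~\ref{obs:count} applies. \qed

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

Let $\cF$ be closed. We build a tree whose nodes $u$ carry copies $(\tau^u,(D^u,\lambda^u))$ of states from $\cF$. Each edge has a direction and a single role name $f$, and it carries an $f$-link from the state at its source to the state at its target. The root has $A_0$ in its type. A node $u$ receives the following children.
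\begin{itemize}
\item For each $\exists f.\top\in\tau^u$, it receives an $f$-successor given by (F), unless its parent is already its $f$-successor.
\item For each $d\in D^u$ and each $f^-\pi\in\lambda^u(d)$, it receives an $f$-predecessor given by (B).
\end{itemize}
Every role name is then functional. By (L1), $u$ has an $f$-successor iff $\exists f.\top\in\tau^u$.

The tree is countable. List its nodes so that each comes after its parent. In this order, we place the sets $D^u$ in one growing linear order $Y$ so that all links become inclusions, starting with the word of the root. If a child $v$ is a predecessor of its parent $u$, identify $D^v$ with its image in $D^u$. If $v$ is a successor of $u$, identify $D^u$ with its image in $D^v$, and add the other points of $D^v$ to $Y$ as new points. This is possible because two linear orders that agree on their intersection extend to a linear order on their union. The final order is countable, so we may regard it as a subset of $\bQ$.

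A point of $D^v$ either belongs to the parent of $v$ or is created at $v$. Hence
\begin{equation}\label{eq:conn}
\text{for each $d$, the nodes $u$ with $d\in D^u$ form a connected subtree.}
\end{equation}
Define $\cI$ on the tree. Put $u\in A^\cI$ iff $A\in\tau^u$, and let $\beta(u,x)$ be the point $d\in D^u$ with $x\in\lambda^u(d)$. We prove three claims, for $\pi\in\Pi$ and $P\in W$, each by induction on length.

\smallskip
\emph{(a) If $d\in D^u$ and $\pi\in\lambda^u(d)$, then $d\in V_\pi(u)$.}
For a register this is the definition of $\beta$. If $\pi=f\pi'$, then $u$ has an $f$-successor $v$ by (S1), and $\pi'\in\lambda^v(d)$ by (L3). If $\pi=f^-\pi'$, then $u$ has an $f$-predecessor $v$ with $\pi'\in\lambda^v(d)$ by construction. In both cases the induction hypothesis applies at $v$.

\smallskip
\emph{(b) If $(u,u)\in P^\cI$, then $P\in\tau^u$.}
The empty path is covered by (S4). A non-empty closed walk leaves $u$ along an edge to a neighbor $v$, and it first returns along the same edge. So $P=RP_1R^-P_2$ with $(v,v)\in P_1^\cI$ and $(u,u)\in P_2^\cI$. By induction, $P_1\in\tau^v$ and $P_2\in\tau^u$. Then $RP_1R^-\in\tau^u$ by (L2), and $P\in\tau^u$ by (S4).

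\smallskip
\emph{(c) If $d\in D^u$ and $d\in V_\pi(u)$, then $\pi\in\lambda^u(d)$.}
For a register this is again the definition. Let $\pi=R\pi'$. Take a walk that witnesses $d\in V_\pi(u)$, and let $v$ be its second node. If $d\in D^v$, then $\pi'\in\lambda^v(d)$ by induction, and (L3) gives $\pi\in\lambda^u(d)$.

Suppose $d\notin D^v$. The last node of the walk has $d$ in a register, and hence in its word. By \eqref{eq:conn}, that node is not on the side of $v$ of the edge between $u$ and $v$. So the walk returns to $u$. Thus $\pi=P\pi''$ with $P\ne\epsilon$, $(u,u)\in P^\cI$ and $d\in V_{\pi''}(u)$. Now $P\in\tau^u$ by (b), and $\pi''\in\lambda^u(d)$ by induction. Condition (S4) gives $\pi\in\lambda^u(d)$.

\smallskip
By (S1) and (L1), a node $u$ satisfies $A$, $\exists f.\top$ or $\exists f.A$ iff that concept is in $\tau^u$. By (S1), (a) and functionality, each short term $\pi$ has $V_\pi(u)=\{d\in D^u\mid\pi\in\lambda^u(d)\}$. So (S2) gives the axioms (N1). The axioms (N2) follow from (S3) and (a), and the axioms (N3) from (S3) and (c). Hence $\cI$ is a model of $\cT$ whose root satisfies $A_0$. \qed

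\end{document}
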